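# The Exact Stability Threshold of Partial Diffusion Kalman Filtering with Matrix Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the partial diffusion Kalman filter (PDKF), each node broadcasts only some entries of its intermediate estimate, chosen sequentially or at random. The filter was reported to be mean-square stable whenever the state matrix is stable. We show that this is false for its scalar combination weights, and we determine when stability is possible with matrix weights and the same messages. The model is time-invariant, the network is a fixed directed graph, and the selections are independent over time with a periodic law. We define an explicit number $\gamma$ such that no data-independent gains make every initial error decay in mean square faster than $\gamma^i$. If the state matrix is nonsingular, every larger rate is achieved by gains computed from the model, the graph and the selection history. A stable filter then exists if and only if $\gamma<1$. Neither a stable state matrix nor local detectability is required. We also give the steady-state mean-square deviation (MSD) in closed form and, for random selection on strongly connected graphs, the sharp trade-off between message length and instability.

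**Index Terms:** Distributed estimation, Kalman filtering, mean-square stability, partial diffusion.

## I. Introduction

We study a network whose nodes track the state of a linear system from their own measurements and from short messages sent by their neighbors. A message consists of a few entries of the sender's current estimate, and a prescribed schedule decides which entries. Our question is which systems can be tracked in this way, and how fast.

Much is known when whole estimates are exchanged. The diffusion Kalman filter [2] averages them, and the filter of [3] averages information pairs and is stable under collective observability. Observers for collectively detectable systems are constructed in [4], [5]. Recent work gives a sufficient matrix inequality for constant matrix couplings [6], and exact conditions for two designs based on the Jordan form [7].

Partial diffusion was introduced to reduce communication in least mean-square estimation [8]. Vahidpour *et al.* carried it over to Kalman filtering [1], and noisy links were treated in [9]. Lemma 1 of [1] asserts convergence and an MSD formula when the state matrix $F$ is stable and the local Riccati recursions converge. Other short-message filters change the architecture. The filter of [10] runs enough rounds per sample to cover all entries, and that of [11] sends coded messages from an enlarged internal state. We know of no necessary and sufficient condition for the architecture of [1].

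In this paper we keep the three phases, the messages and the selection schemes of [1], and let the combination weights be matrices that depend on the selection history. For a time-invariant model on a fixed directed graph, we obtain the following.

1. Lemma 1 of [1] is false as stated. Its filter can diverge with $F^2=0$ (Example 1).
2. No data-independent gains achieve a mean-square rate below the number $\gamma$ in (7). For nonsingular $F$, every rate above $\gamma$ is achieved, so stability is possible exactly when $\gamma<1$ (Theorem 1).
3. If in addition the process noise excites the modes that are not stable, the local Kalman gains can be kept whenever $\gamma<1$. The filter is asymptotically unbiased and its steady-state MSD has a closed form.
4. Let the entries be split into $\Omega$ groups and the graph be strongly connected with at least two nodes. All collectively detectable models with nonsingular $F$ of spectral radius at most $\rho$ admit a stable filter exactly when $\rho^2(1-1/\Omega)<1$, if the nodes draw a common random group. If they draw independently, the condition is $\rho^2(1-1/\Omega)^\kappa<1$, where $\kappa\ge2$ is a cut parameter of the graph (Corollary 1).

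The weights are designed with knowledge of the whole model. They can be large, and we do not claim that they minimize the MSD.

Several ideas come from earlier work. Thresholds governed by eigenvalues whose ratios are roots of unity are known for a *centralized* filter with random measurements [12], [13]. Skolem's theorem was applied to data losses in [14]. Signaling with time-varying decentralized gains goes back to [15], and nullification by memoryless feedback is studied in [16]. The step that is new here is a sweep that cancels any error noticed by one node, in bounded time and whichever entries are selected. It lets each strongly connected component attain the rate of a central unit that sees all its residuals.

Section II describes the filter and Section III analyzes it. Section IV solves two examples, and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\rho(\cdot)$ the spectral radius, and $\otimes$ the Kronecker product. The operator $\mathrm{col}$ stacks vectors, $\mathrm{vec}$ stacks the columns of a matrix, and $[\cdot]_{kk}$ is the $k$th diagonal block.

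## II. Algorithm Description

### A. Data Model

The network has $N$ nodes, and $\mathcal N_k$ is the set of nodes other than $k$ from which $k$ receives. The state $x_i\in\mathbb R^M$ and the measurements obey

$$x_{i+1}=Fx_i+Gw_i,\qquad y_{k,i}=H_kx_i+v_{k,i}.\tag{1}$$

**Assumption 1.** The vectors $x_0$, $w_i$ and $v_{k,i}$ have zero mean and are mutually uncorrelated, with covariances $\Pi_0>0$, $Q\ge0$ and $R_k>0$.

### B. PDKF with Matrix Weights

At time $i$, node $l$ broadcasts the entries of its intermediate estimate $\psi_{l,i}$ that are marked by a diagonal 0–1 matrix $T_{l,i}$.

**Algorithm 1.** Starting from any deterministic $\hat x_{k,0|-1}$, node $k$ computes

$$\begin{aligned}
\psi_{k,i}&=\hat x_{k,i|i-1}+K_{k,i}(y_{k,i}-H_k\hat x_{k,i|i-1}),\\
\hat x_{k,i|i}&=\psi_{k,i}+\sum_{l\in\mathcal N_k}C_{lk,i}T_{l,i}(\psi_{l,i}-\psi_{k,i}),\\
\hat x_{k,i+1|i}&=F\hat x_{k,i|i}.
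\end{aligned}\tag{2}$$

The filter of [1] is the case in which $K_{k,i}$ comes from the local Riccati recursion and $C_{lk,i}=c_{lk}I$.

### C. Entry Selection Method

Partition $\{1,\dots,M\}$ into $\Omega=\lceil M/L\rceil$ nonempty groups of at most $L$ indices. Let $S_\tau$ be the coordinate projector of group $\tau$. Then $T_{l,i}=S_{\sigma_{l,i}}$, where $\sigma_i=(\sigma_{1,i},\dots,\sigma_{N,i})$ is the selection at time $i$.

**Assumption 2.** The $\sigma_i$ are independent of each other and of the initial state and noises. The law of $\sigma_i$ depends only on $i \bmod \Omega$.

This covers three schemes:

- *Sequential:* $\sigma_{l,i}=(i\bmod\Omega)+1$.
- *Coordinated stochastic:* all nodes use one uniformly drawn group.
- *Uncoordinated stochastic:* the nodes draw groups uniformly and independently.

The gains $K_{k,i}$ and $C_{lk,i}$ are *admissible* if they depend only on the model, the graph, the selection law and $\sigma_0,\dots,\sigma_i$. In the first two schemes every node knows this history. In the third, the nodes must share the seeds of their random generators in advance.

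## III. Performance Analysis

### A. Network Update Equation

Let $\Psi_i=\mathrm{col}\{x_i-\psi_{k,i}\}$ and $X_i=\mathrm{col}\{x_i-\hat x_{k,i|i}\}$. From (1) and (2),

$$X_i=\mathcal B_i\Psi_i,\qquad \Psi_i=\mathcal A_i\mathcal B_{i-1}\Psi_{i-1}+\eta_i,\tag{3}$$

where

$$\begin{aligned}
(\mathcal B_iu)_k&=u_k+\sum_{l\in\mathcal N_k}C_{lk,i}T_{l,i}(u_l-u_k),\\
\mathcal A_i&=\mathrm{diag}\{(I-K_{k,i}H_k)F\},\\
\eta_i&=\mathrm{col}\{(I-K_{k,i}H_k)Gw_{i-1}-K_{k,i}v_{k,i}\}.
\end{aligned}$$

We call $T_{l,i}(u_l-u_k)$ the *residual* of $u$ on the link $l\to k$. Put

$$\Phi_{i,j}=\mathcal A_i\mathcal B_{i-1}\cdots\mathcal A_{j+1}\mathcal B_j,\qquad \Phi_{j,j}=I.$$

The filter *achieves rate* $\theta>0$ if, for some $c$ and all $i$,

$$\mathbb E\|\Phi_{i,0}\|^2\le c\,\theta^i.\tag{4}$$

It is *mean-square stable* if it achieves a rate below one. The MSD of node $k$ is $\mathrm{MSD}_{k,i}=\mathbb E\|x_i-\hat x_{k,i|i}\|^2$.

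### B. Hidden Modes and Assumptions

Let $\mathcal U_k=\bigcap_{t\ge0}\ker(H_kF^t)\subset\mathbb C^M$ be the unobservable subspace of node $k$. Fix a positive multiple $q$ of $\Omega$ such that $\lambda^q=\lambda'^q$ whenever $\lambda,\lambda'$ are nonzero eigenvalues of $F$ whose ratio is a root of unity.

A *hidden mode* consists of a strongly connected component $\Gamma$ of the graph, a number $\mu\ne0$, and a nonzero vector $z=\mathrm{col}\{z_k\}$ with

$$z_k\in\mathcal U_k,\qquad F^qz_k=\mu z_k,\qquad z_k=0\ \text{ for }k\notin\Gamma.\tag{5}$$

No sensor sees such an error. The probability that the links into the nodes of $\Gamma$ also miss it for $q$ steps is

$$\pi(z)=\prod_{i=0}^{q-1}\Pr\{T_{l,i}F^i(z_l-z_k)=0\ \text{ for all }k\in\Gamma,\ l\in\mathcal N_k\}.\tag{6}$$

Define

$$\gamma=\max_{(\Gamma,\mu,z)}\big(|\mu|^2\pi(z)\big)^{1/q},\tag{7}$$

with $\gamma=0$ if there is no hidden mode. For each $\Gamma$ and $\mu$, the existence of a $z$ missed by given sets of selections is a rank condition. Hence finitely many rank tests determine $\gamma$.

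For the construction we use adaptation gains of the following kind.

**Assumption 3.** The gains $K_{k,i}$ are deterministic and converge to limits $K_k$. The matrices $A_k=(I-K_kH_k)F$ satisfy $S_\tau A_k\ne0$ for all $\tau$ and $k$.

The matrix $A_k$ agrees with $F$ on $\mathcal U_k$, so it induces a map on $\mathbb C^M/\mathcal U_k$. Let $\beta$ be the largest squared spectral radius of these induced maps, counting zero for a trivial quotient.

Let $O_k$ have orthonormal rows spanning $\mathcal U_k^\perp$. Then $O_kx_i$ follows an observable model with matrices $\bar F=O_kFO_k^T$ and $\bar H=H_kO_k^T$. Let $\bar K_{k,i}$ be its Kalman gain. By *local Kalman gains* we mean $K_{k,i}=O_k^T\bar K_{k,i}$, or the gains of [1] if these converge. In both cases $O_kK_{k,i}=\bar K_{k,i}$.

**Lemma 1.**

(a) If $S_\tau F\ne0$ for all $\tau$, there are constant gains satisfying Assumption 3 with $\beta$ arbitrarily small.

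(b) If $F$ is nonsingular and $(F,GQ^{1/2})$ is stabilizable, the local Kalman gains satisfy Assumption 3 with $\beta<1$.

*Proof.* (a) The pair $(\bar F,\bar H\bar F)$ has no nonzero unobservable eigenvalue. Hence some $K_k$ makes the induced map $\bar F-O_kK_k\bar H\bar F$ nilpotent. The gains with $S_\tau A_k=0$ lie in a proper affine subspace, since $K_k=0$ is not among them. A small perturbation avoids all these subspaces.

(b) The reduced model is observable and stabilizable. Its Riccati recursion therefore converges to the stabilizing solution [17, Ch. 4], which gives $\beta<1$. With $R_e$ the limiting innovation covariance,

$$\det(I-K_kH_k)=\det(I-H_kK_k)=\det(R_kR_e^{-1})\ne0.$$

So $A_k$ is nonsingular. ∎

### C. Mean-Square Stability

We begin with the lower bound.

**Lemma 2.** All admissible gains satisfy $\mathbb E\|\Phi_{jq,0}\|^2\ge\gamma^{jq}$ for $j\ge1$.

*Proof.* Take a maximizer in (7). Consider the event that the equalities in (6) hold at all times $i<jq$. By (5) and Assumption 2, it has probability $\pi(z)^j$.

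The nodes outside $\Gamma$ that have a path to $\Gamma$ receive only from each other. Their components of $\Phi_{i,0}z$ therefore stay zero. On the event, induction gives $(\Phi_{i,0}z)_k=F^iz_k$ for $k\in\Gamma$ and $i\le jq$. Indeed, all residuals entering these nodes vanish, and $H_kF^iz_k=0$, so the gains have no effect. Thus

$$\mathbb E\|\Phi_{jq,0}z\|^2\ge|\mu|^{2j}\pi(z)^j\|z\|^2.$$

A real matrix has the same spectral norm over $\mathbb C$ as over $\mathbb R$, and the claim follows. ∎

For the upper bound, suppose that Assumption 3 holds and fix $\theta_1>\max\{\gamma,\beta\}$. We first work in one component $\Gamma$, with the limit gains $K_k$. Vectors are indexed by $\Gamma$ and extended by zero outside it, and $\mathcal A=\mathrm{diag}\{A_k:k\in\Gamma\}$. For a selection $s$, let $\Delta(s)u$ stack the residuals of $u$ on all links into nodes of $\Gamma$. Write $\Delta_i=\Delta(\sigma_i)$.

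The growth of an error, weighted by the probability that its residuals stay small, is

$$g_{j,t}(u,\delta)=\|\mathcal A^tu\|^2\prod_{r=0}^{t-1}\Pr\{\|\Delta_{j+r}\mathcal A^ru\|\le\delta\|\mathcal A^ru\|\}.$$

**Lemma 3.** There are $\delta>0$ and $b$ such that $g_{j,t}(u,\delta)\le b\,\theta_1^t\|u\|^2$ for all $j,t\ge0$ and all real $u$.

*Proof. Step 1.* We show that, for fixed $j$ and $u$,

$$\limsup_{t\to\infty}g_{j,t}(u,0)^{1/t}\le\max\{\gamma,\beta\}.\tag{8}$$

The Skolem–Mahler–Lech theorem [18] states that the zero set of a complex linear recurrence sequence is the union of a finite set and finitely many arithmetic progressions. Each coordinate of $r\mapsto\Delta(s)\mathcal A^ru$ is such a sequence. Hence the sets

$$Z_r=\{s:\Delta(s)\mathcal A^ru=0\}$$

are eventually periodic in $r$, with a period $q'$ that we take to be a multiple of $q$.

For every $a\ge0$ we have $g_{j,a+t}(u,0)\le g_{j+a,t}(\mathcal A^au,0)$. Taking $a$ large with $j+a$ divisible by $\Omega$, we may assume that $j=0$ and $Z_{r+q'}=Z_r$ for all $r\ge0$. We may also assume $u\ne0$.

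Let $\mathcal Y$ be the complex span of the vectors $\mathcal A^{mq'}u$, $m\ge0$. Let $\mu'$ be an eigenvalue of largest modulus of $\mathcal A^{q'}$ on $\mathcal Y$, with eigenvector $z\in\mathcal Y$. Then $\limsup_t\|\mathcal A^tu\|^{1/t}\le|\mu'|^{1/q'}$. For $s\in Z_r$, the map $\Delta(s)\mathcal A^r$ vanishes on $\mathcal Y$, and in particular on $z$. So the left side of (8) is at most

$$\Big(|\mu'|^2\prod_{r=0}^{q'-1}\Pr\{\Delta_r\mathcal A^rz=0\}\Big)^{1/q'}.\tag{9}$$

If $|\mu'|^{2/q'}\le\beta$, we are done. Otherwise $\mu'\neq0$, and the definition of $\beta$ forces $z_k\in\mathcal U_k$ for every $k$. Hence $A_k^rz_k=F^rz_k$ and $F^{q'}z_k=\mu'z_k$.

The polynomial $\lambda^{q'}-\mu'$ has simple roots, so each $z_k$ is a sum of eigenvectors of $F$ with eigenvalues among these roots. Their ratios are roots of unity, so these eigenvalues all have the same $q$th power $\mu$. Thus $z$ is a hidden mode, and (9) equals $(|\mu|^2\pi(z))^{1/q}\le\gamma$.

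*Step 2.* We make the bound uniform by a covering argument familiar from semi-uniform ergodic theorems [19]. By (8), for each $j\bmod\Omega$ and each unit $u$ there is $t\ge1$ with $g_{j,t}(u,0)<\theta_1^t$.

If $\Delta(s)\mathcal A^ru\ne0$, then $\|\Delta(s)\mathcal A^ru'\|>\delta\|\mathcal A^ru'\|$ for $u'$ near $u$ and small $\delta$. There are finitely many $s$ and $r<t$. Hence $g_{j,t}(u',\delta)<\theta_1^t$ for all such $u'$ and $\delta$.

Compactness of the unit sphere now gives $\delta>0$ and $\bar t$ with the following property. For all $j$ and $u$, some $a\in\{1,\dots,\bar t\}$ satisfies $g_{j,a}(u,\delta)\le\theta_1^a\|u\|^2$.

Put $b=\max_{0\le t\le\bar t}\|\mathcal A^t\|^2\theta_1^{-t}$. The claim holds for $t\le\bar t$. For $t>\bar t$, split the product at $a$ and apply the induction hypothesis to $g_{j+a,t-a}(\mathcal A^au,\delta)$. This gives

$$g_{j,t}(u,\delta)\le b\,\theta_1^{t-a}g_{j,a}(u,\delta)\le b\,\theta_1^t\|u\|^2.\qquad∎$$

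Fix this $\delta$, and let $D$ be the directed diameter of $\Gamma$, with $D=0$ for a single node. The next lemma shows that one noticeable residual suffices to cancel an error throughout $\Gamma$.

**Lemma 4 (sweep).** Let $u$ be a real unit vector, determined by the selections up to time $i$, with $\|\Delta_iu\|>\delta$. There are admissible weights at times $i,\dots,i+D$ such that

$$\mathcal B_{i+D}\mathcal A\,\mathcal B_{i+D-1}\cdots\mathcal A\,\mathcal B_iu=0$$

for all values of $\sigma_{i+1},\dots,\sigma_{i+D}$. Their norms are bounded independently of $i$, $u$ and the selections.

*Proof.* Let $m_0=\max_{0\le t\le D}\|\mathcal A^t\|$. A finite union of proper subspaces does not cover $\mathbb R^M$. By Assumption 3, we can therefore choose $a_k$ with $S_\tau A_ka_k\ne0$ for all $\tau$. Rescaling these vectors one after another, we arrange that

$$\|S_\tau A_ka_k\|\ge m_0+1,\qquad\|S_\tau(A_ka_k-A_la_l)\|\ge1\tag{10}$$

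for all $\tau$ and all distinct $k,l\in\Gamma$.

Follow the vectors $u^{0}=u$ and $u^{t+1}=\mathcal A\mathcal B_{i+t}u^{t}$. Suppose that $u^t$ has a residual $r\ne0$ on a link $l\to k$. Node $k$ can then set its component of $\mathcal B_{i+t}u^t$ to any target $a$, by taking

$$C_{lk,i+t}=\frac{(a-u_k^t)\,r^T}{\|r\|^2}\tag{11}$$

and setting its other weights to zero.

There are fewer than $N^2$ links, so at time $i$ some link into a node $k_0\in\Gamma$ has a residual of norm at least $\delta/N$. Let $\mathcal R_t$ be the set of nodes of $\Gamma$ reachable from $k_0$ in at most $t$ links. At step $t$, each $k\in\mathcal R_t$ uses (11), with target $a_k$ if $t<D$ and target $0$ if $t=D$. The other nodes use zero weights.

We check by induction that the required residuals exist for $1\le t\le D$. We have $u_k^t=A_ka_k$ for $k\in\mathcal R_{t-1}$, and $\|u_k^t\|\le m_0$ for the remaining nodes. Every $k\in\mathcal R_t$ has a neighbor $l\in\mathcal N_k\cap\Gamma$ such that $k$ or $l$ lies in $\mathcal R_{t-1}$. For a newly reached node, take its predecessor on a shortest path. For any other node, take any neighbor in $\Gamma$.

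By (10), the residual on this link has norm at least one, whichever group is selected. The weights (11) are therefore well defined and uniformly bounded. Since $\mathcal R_D=\Gamma$, the last step yields zero. ∎

The vector $u$ is a design variable, so the sweep does not use measurements. We apply it repeatedly to the range of the transition matrix.

**Algorithm 2 (weights for $\Gamma$).** Divide time into blocks of length $n$, a multiple of $\Omega$. At the start of each block, set $V=\mathbb R^{|\Gamma|M}$. At each time $i$:

1. If a sweep is running, continue it.
2. Otherwise, if some unit $u\in V$ has $\|\Delta_iu\|>\delta$, choose one by a fixed rule and start its sweep.
3. Otherwise, use zero weights.
4. In all cases, replace $V$ by $\mathcal A\mathcal B_iV$.

A sweep still running at the end of a block is abandoned. The weights are *block-periodic*: in every block they are the same functions of that block's selections. In particular, they take finitely many values.

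**Lemma 5.** Under Assumptions 2 and 3, for every $\theta>\max\{\gamma,\beta\}$ there are $\delta$ and $n$ such that Algorithm 2, run in every component, achieves rate $\theta$.

*Proof.* Take $\max\{\gamma,\beta\}<\theta_1<\theta$, and a $\delta$ for which Lemma 3 holds in every component.

*One component.* Run the procedure without resets for $t$ steps, starting at time $j$ from a subspace $V$ with no sweep in progress. Let $f_m(t)$ be the supremum, over $j$ and $\dim V\le m$, of the expected squared norm of the transition matrix restricted to $V$. Then $f_0(t)=0$ for $t\ge0$. Set $f_m(t)=1$ for $-D\le t<0$.

Let $\nu$ be the number of steps before the first sweep. If $\nu\ge r$, every $u\in V$ satisfies $\|\Delta_{j+s}\mathcal A^su\|\le\delta\|\mathcal A^su\|$ for all $s<r$. Apply Lemma 3 to a unit $u\in V$ that maximizes $\|\mathcal A^ru\|$. By independence of the selections,

$$\|\mathcal A^r|_V\|^2\Pr\{\nu\ge r\}\le b\,\theta_1^r.\tag{12}$$

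By Lemma 4, the transition matrix of a full or partial sweep has squared norm at most a constant $h$. A full sweep annihilates a nonzero vector of the current subspace, so it lowers the dimension. The selections after the sweep are independent of the past. Conditioning on $\nu$ and using (12), we obtain

$$f_m(t)\le b\,\theta_1^t+bh\sum_{r=0}^{t-1}\theta_1^r\,f_{m-1}(t-r-D-1).$$

Induction on $m$ gives constants $c_m$ with

$$f_m(t)\le c_m(t+D+1)^m\theta_1^t,\qquad t\ge-D.\tag{13}$$

*The network.* Let $Y$ be the transition matrix of the whole network over one block, with the limit gains $K_k$. Number the components so that $Y$ is block lower triangular. Its diagonal blocks $Y^\Gamma$ are the single-component transition matrices. By (13), we can fix $n$ so large that $\sum_\Gamma\mathbb E\|Y^\Gamma\|^2<\theta^n$.

Let $\Lambda$ scale the $a$th component by $\epsilon^a$. As $\epsilon\to0$, the off-diagonal blocks of $\Lambda Y\Lambda^{-1}$ tend to zero. Since $Y$ takes finitely many values, a small $\epsilon$ gives

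$$\mathbb E\|\Lambda Y\Lambda^{-1}\|^2<\theta^n.\tag{14}$$

The actual block matrices $\Phi_{(j+1)n,jn}$ are independent. As functions of the block's selections they converge to $Y$, because $K_{k,i}\to K_k$. They therefore satisfy (14) for all large $j$. Submultiplicativity and independence yield (4) at multiples of $n$. Boundedness of the gains extends it to all times. ∎

### D. Mean and Steady-State Performance

Let $\theta<1$ in Lemma 5. The selections are independent of the initial state and noises, so

$$\mathbb EX_i=\mathbb E[\mathcal B_i\Phi_{i,0}]\,\mathbb E\Psi_0=O(\theta^{i/2}).$$

Thus the filter is asymptotically unbiased from any initial estimates.

The covariance $\mathcal W_i$ of $\eta_i$ converges to the matrix $\mathcal W$ with blocks

$$\mathcal W_{kl}=(I-K_kH_k)GQG^T(I-K_lH_l)^T+\mathbf 1_{\{k=l\}}K_kR_kK_k^T.$$

Let $\bar\Phi_{r,s}$ denote the transition matrices in the first block with the limit gains, and put $\mathfrak F_{r,s}=\mathbb E[\bar\Phi_{r,s}\otimes\bar\Phi_{r,s}]$. Through $\Lambda\otimes\Lambda$, the matrix $\mathfrak F_{n,0}$ is similar to one whose norm is at most the left side of (14). Hence $\rho(\mathfrak F_{n,0})<1$.

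Expand (3) over one block:

$$\Psi_{jn+r}=\Phi_{jn+r,jn}\Psi_{jn}+\sum_{s=1}^r\Phi_{jn+r,jn+s}\,\eta_{jn+s}.\tag{15}$$

Given the selections, the terms on the right are uncorrelated. The selections of this block are also independent of $\Psi_{jn}$. So $\mathrm{vec}\,\mathbb E[\Psi_{jn}\Psi_{jn}^T]$ obeys an affine recursion in $j$, whose matrix tends to $\mathfrak F_{n,0}$ and whose forcing term converges. Its limit is

$$\mathrm{vec}\,\Sigma=(I-\mathfrak F_{n,0})^{-1}\sum_{s=1}^n\mathfrak F_{n,s}\,\mathrm{vec}\,\mathcal W.\tag{16}$$

Using (15) again, we find for $0\le r<n$ that

$$\lim_{j\to\infty}\mathrm{MSD}_{k,jn+r}=\mathrm{tr}\,\mathbb E\Big[\mathcal B_r\Big(\bar\Phi_{r,0}\Sigma\bar\Phi_{r,0}^T+\sum_{s=1}^r\bar\Phi_{r,s}\mathcal W\bar\Phi_{r,s}^T\Big)\mathcal B_r^T\Big]_{kk}.\tag{17}$$

The same derivation applies to any block-periodic weights with $\rho(\mathfrak F_{n,0})<1$. It covers the scalar weights of [1] when they are stable, with $n=1$ for stochastic and $n=\Omega$ for sequential selection.

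Lemmas 1, 2 and 5 and this computation prove our main result.

**Theorem 1.** Let Assumptions 1 and 2 hold on a fixed directed graph, and let $\gamma$ be given by (7).

(a) No admissible gains achieve a rate below $\gamma$. If $\gamma\ge1$, then $\mathbb E\|\Phi_{i,0}\|^2$ does not tend to zero.

(b) Suppose that $S_\tau F\ne0$ for all $\tau$, as is true for nonsingular $F$. Then every rate $\theta>\gamma$ is achieved with constant adaptation gains and the weights of Algorithm 2. Hence $\gamma$ is the infimum of the achievable rates, and **a mean-square stable PDKF exists if and only if $\gamma<1$.**

(c) If $F$ is nonsingular, $(F,GQ^{1/2})$ is stabilizable and $\gamma<1$, stability is achieved with the local Kalman gains and the weights of Algorithm 2.

(d) The stable filters in (b) and (c) are asymptotically unbiased, and their steady-state MSD is given by (16) and (17).

*Remark 1.* Part (a) concerns the forgetting of initial errors. It makes no claim about the MSD when all nodes start from exactly the same estimate and compute exactly. If the initial estimates carry an independent zero-mean perturbation of covariance $\varepsilon I$, the proof of Lemma 2 gives $\sum_k\mathrm{MSD}_{k,jq}\ge\varepsilon\pi(z)\gamma^{jq}$, where $z$ is a maximizer in (7).

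### E. Communication Versus Instability

For a set $\mathcal X$ of nodes, let $\kappa(\mathcal X)$ count the nodes, on either side, that send across the cut between $\mathcal X$ and its complement. Let $\kappa$ be its minimum over nonempty proper sets. For bidirectional links, $\kappa$ is $2$ on a path, $3$ on a ring and $N$ on a complete graph.

Let $\rho_0$ be the spectral radius of $F$ on $\bigcap_k\mathcal U_k$, or zero if this space is trivial. Collective detectability means $\rho_0<1$. Put $p=1-1/\Omega$.

**Corollary 1.** Let the graph be strongly connected, with $N\ge2$. Set $e=1$ for the coordinated scheme and $e=\kappa$ for the uncoordinated scheme.

(a) For both stochastic schemes,

$$\rho_0^2\le\gamma\le\max\{\rho_0^2,\ \rho(F)^2p^e\}.$$

For every graph, partition and $\rho>0$, some collectively observable model with $F=\rho I$ has $\gamma=\rho^2p^e$. Consequently, all collectively detectable models with nonsingular $F$ and $\rho(F)\le\rho$ admit a stable PDKF if and only if $\rho^2p^e<1$.

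(b) For the sequential scheme, $\gamma=\rho_0^2$ if no two distinct eigenvalues of $F$ have the same $\Omega$th power.

*Proof.* A hidden mode whose components are all equal has $\pi(z)=1$, and its common component lies in $\bigcap_k\mathcal U_k$. Such modes contribute exactly $\rho_0^2$ to (7).

(a) For any other hidden mode, $\mathcal X=\{k:z_k=z_1\}$ is nonempty and proper. On each link $l\to k$ across this cut, $F^i(z_l-z_k)\ne0$ for all $i$, because $\mu\ne0$. At least one group therefore reveals the difference. Each factor in (6) is at most $p$ for a common draw, and at most $p^{\kappa(\mathcal X)}$ for independent draws. Since $|\mu|^{1/q}\le\rho(F)$, the upper bound follows.

For sharpness, take $\mathcal X$ attaining $\kappa$. Let $F=\rho I$, with $H_k=0$ on $\mathcal X$ and $H_k=I$ elsewhere. Let $z_k$ be the first coordinate vector on $\mathcal X$ and zero elsewhere. Then $\pi(z)=p^{eq}$. The last assertion follows from Theorem 1.

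(b) Here $\pi(z)\in\{0,1\}$. Suppose that $\pi(z)=1$ for a mode with multiplier $\mu$. The vectors that satisfy (5) and have zero residuals at all times then form a nonzero subspace, invariant under $I\otimes F^\Omega$.

This subspace contains an eigenvector $z'$ of $I\otimes F^\Omega$. By the hypothesis, $z'$ is an eigenvector of $I\otimes F$, with a nonzero eigenvalue. Hence $S_\tau(z_l'-z_k')=0$ for every group and every link. All components of $z'$ are equal, so $|\mu|^{1/q}\le\rho_0$. ∎

In particular, suppose that $F$ is nonsingular with $\rho(F)\le1$, as in constant-velocity tracking. On a strongly connected graph, collective detectability is then necessary and sufficient under either stochastic scheme, for every $L\ge1$.

When $F$ is stable, as assumed in [1], sweeps can be avoided and $F$ may be singular. We use regularized minimum-variance weights, in the spirit of [20].

**Proposition 1.** Let Assumptions 1 and 2 hold, let $F$ be stable, and use the adaptation gains of [1]. Let $P_k$ be the steady-state error covariance of node $k$ without cooperation. For $\varepsilon>0$, define $\bar\Sigma_0=\mathbb E[\Psi_0\Psi_0^T]+\varepsilon I$ and

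$$\bar\Sigma_{i+1}=\mathcal A_{i+1}\mathcal B_i\bar\Sigma_i\mathcal B_i^T\mathcal A_{i+1}^T+\mathcal W_{i+1}+\varepsilon I,$$

where node $k$ chooses its weights to minimize $\mathrm{tr}[\mathcal B_i\bar\Sigma_i\mathcal B_i^T]_{kk}$. Then $\Phi_{i,0}$ decays exponentially, uniformly over all selection sequences, and

$$\limsup_{i\to\infty}\mathrm{MSD}_{k,i}\le\mathrm{tr}\,P_k+\varepsilon\sum_{t\ge0}\mathrm{tr}\big(A_k^t(A_k^t)^T\big).$$

*Proof.* The gains converge and each $A_k$ is stable [17, Ch. 4]. The least-squares weights minimize the $k$th block in the semidefinite order, and zero weights are feasible. Hence $[\mathcal B_i\bar\Sigma_i\mathcal B_i^T]_{kk}\le[\bar\Sigma_i]_{kk}$.

So $[\bar\Sigma_i]_{kk}$ is dominated by the noncooperative recursion with $\varepsilon I$ added, whose limit is $P_k+\varepsilon\sum_tA_k^t(A_k^t)^T$. Given the selections, the second moment of $\Psi_i$ is at most $\bar\Sigma_i$. This proves the MSD bound.

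It also gives $\varepsilon I\le\bar\Sigma_i\le cI$ for a deterministic $c$. The recursion then implies $\Phi_{i,0}\bar\Sigma_0\Phi_{i,0}^T\le(1-\varepsilon/c)^i\bar\Sigma_i$, which proves the decay. ∎

## IV. Examples

Both examples have two nodes linked in both directions, with $M=2$ and $L=1$.

**Example 1 (Lemma 1 of [1] fails).** Let $h=(1,-1)^T$ and $\mathbf 1=(1,1)^T$, and take

$$F=2\cdot\mathbf 1h^T=\begin{bmatrix}2&-2\\2&-2\end{bmatrix},\qquad H_k=h^T,\quad R_k=2,\quad G=Q=\Pi_0=I.$$

Use zero initial estimates and the uniform weights $c_{lk}=1/2$.

Here $F^2=0$ and $h^TF=0$. The local Riccati recursion gives $K_{k,i}=h/4$ for all $i$, and $P_{k,i|i-1}=I+4\cdot\mathbf 1\mathbf 1^T$ for $i\ge1$. The recursion that uses both sensors also converges after one step. The assumptions of [1] therefore hold, and $A_k=F$.

Let $d_i$ be the difference of the two nodes' errors, and put $\bar T_i=(T_{1,i}+T_{2,i})/2$. From (3),

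$$d_i=(I-\bar T_i)\big(Fd_{i-1}-\tfrac14h(v_{1,i}-v_{2,i})\big),\qquad d_{-1}=0.$$

Since $h^T(I-\bar T_i)h=1$, the scalar $s_i=h^Td_i$ satisfies

$$s_i=2\xi_is_{i-1}-\tfrac14(v_{1,i}-v_{2,i}),\qquad \xi_i=h^T(I-\bar T_i)\mathbf 1.$$

We have $\xi_i^2=1$ when the nodes select the same entry, and $\xi_i=0$ otherwise. Thus

$$\mathbb Es_i^2=a\,\mathbb Es_{i-1}^2+\tfrac14,$$

with $a=4$ for the sequential and coordinated schemes and $a=2$ for the uncoordinated scheme. The network-average MSD is at least $\mathbb Es_i^2/8$, so it diverges in all three.

With no exchange, or with full exchange, the transition matrix is nilpotent. The divergence is therefore caused by partial diffusion itself. Proposition 1 removes it.

**Example 2 (exact thresholds).** Let $H_1=I$, $H_2=0$ and $\lambda>0$. Hidden modes have $z_1=0$, and (7) with $q=2$ gives the following values of $\gamma$.

| $F$ | Sequential | Coordinated | Uncoordinated |
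|---|---|---|---|
| $\lambda I$ | $0$ | $\lambda^2/2$ | $\lambda^2/4$ |
| $\lambda\begin{bmatrix}0&1\\1&0\end{bmatrix}$ | $\lambda^2$ | $\lambda^2/2$ | $\lambda^2/4$ |

In the second row, an error at node 2 can always occupy the entry that the sequential scheme is not sending. So neither sequential nor stochastic selection dominates the other.

Now take $F=\lambda I$ with uncoordinated selection. Under scalar weights, even time-varying ones, a given entry at node 2 is corrected only when node 1 sends that entry. The rate is then at least $\lambda^2/2$. Matrix weights are therefore necessary for $\sqrt2\le\lambda<2$.

If the link $2\to1$ is deleted, $\gamma$ rises from $\lambda^2/4$ to $\lambda^2/2$. Messages from the node without a sensor are useful because they let node 1 notice that node's error and signal it back.

## V. Conclusion

A stable state matrix does not make the PDKF with scalar weights stable. For time-invariant models with nonsingular state matrix, and selections that are independent over time with a periodic law, matrix weights give a complete answer on every fixed directed graph. The optimal mean-square rate is $\gamma$, and stability is possible exactly when $\gamma<1$. The stabilizing filter sends no additional messages and has a closed-form steady-state MSD. Minimizing that MSD, and reaching the threshold with only local knowledge of the model, remain open.
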